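# Recovering the worst of n Gaussian curves: from Wiener's filter to Pinsker's

Claude

*Autonomous unpublished manuscript*

**Summary.** When $n$ Gaussian curves are observed in white noise, each has its own conditional risk. We ask how small the largest of these risks can be made. For every covariance and every $n$, a linear filter is shown to be optimal among all procedures, up to 35 times the noise variance of a single co-ordinate. The optimal risk is essentially the largest Bayes risk over a Kullback–Leibler ball of radius $\log n$. Under polynomial decay of the variances we obtain exact constants and a phase transition. The usual linear oracle is asymptotically optimal if and only if $\log n$ is negligible against the effective dimension, and beyond that point the optimal filter deforms into Pinsker's. The same formula gives the smallest minimax risk of any parameter space that contains the sample. Finally, one tuning-free Stein procedure asymptotically minimizes the mean of the $j$ largest conditional risks, for all $j$ at once and without knowing the covariance.

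*Keywords*: Conditional risk; Functional data; Log-concavity; Pinsker's theorem; Simultaneous recovery; Stein estimation

## 1. Introduction

Suppose that $n$ independent copies of a centred Gaussian process are observed in white noise. In the Karhunen–Loève basis the data form the multiple Gaussian sequence model

$$Y_{ik}=\theta_{ik}+\epsilon z_{ik},\qquad i=1,\dots,n,\quad k\ge1. \tag{1}$$

The $\theta_{ik}$ are $N(0,\lambda_k)$, the $z_{ik}$ are $N(0,1)$, and all are independent. The calibration $\epsilon=\sigma m^{-1/2}$ corresponds to $m$ measurements per curve.

Koudstaal and Yao (2018) proposed to judge a recovery by the conditional risks

$$\mathcal R_i=\mathbf E(\|\hat\theta_i-\theta_i\|^2\mid\theta_i),$$

which should be small for all curves simultaneously. Their benchmark is the linear oracle, or Wiener filter, $\hat\theta_{ik}=\lambda_kY_{ik}/(\lambda_k+\epsilon^2)$. For polynomially decaying variances and $n$ between two powers of $m$, they showed that its largest conditional risk is asymptotic to its average risk, and that a pooled Stein estimator matches it. Horiguchi *et al.* (2023) later obtained optimal rates for the average risk of an individual curve in a hierarchical version of the model.

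The Wiener filter, however, is built for the average curve. What is the best that can be done for the worst curve in the sample, and which procedure does it? To our knowledge this question has not been studied.

The closest results concern a fixed parameter set or a fixed class of priors. Linear estimators are asymptotically minimax over ellipsoids (Pinsker, 1980; Belitser and Levit, 1995). They are minimax within a factor 1.25 over orthosymmetric quadratically convex sets (Donoho *et al.*, 1990). Hodges and Lehmann (1952) and Efron and Morris (1971) protected atypical individuals by limiting the maximum risk of a Bayes rule. Fauß *et al.* (2018) found the Gaussian saddle point for estimation over a Kullback–Leibler ball of priors, and the filter in Section 2.3 is theirs. Their result gives no lower bound for our problem, because their least favourable prior has an unbounded likelihood ratio. It is therefore not the law of any curve selected from a finite sample.

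Our first contribution is a non-asymptotic solution for every covariance. The main step is to show that, under the law of the worst curve, the best linear estimator and the posterior mean differ by an amount that depends on neither the dimension nor $n$. The resulting error is additive, so it also determines how far the optimal risk lies above the average risk in the range studied by Koudstaal and Yao.

Our second contribution is adaptive. The other curves are used only to order the co-ordinates, and each curve then chooses its own shrinkage. This is asymptotically optimal for the worst curve, for the average curve and for every level between them.

Section 2 treats a known covariance. Section 3 presents the Stein procedure and the consequences for functional data, and Section 4 discusses limitations. All proofs are collected in Section 5.

## 2. Multiple Gaussian sequences and the largest conditional risk

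### 2.1. Problem setting and objective

The sequence $(\lambda_k)$ is positive and summable, and may be finite. We write $\Pi$ for the law of $\theta_i$, and $a\sim b$ when $a/b\to1$. A procedure is any collection $\hat\theta_1,\dots,\hat\theta_n$ of possibly randomized functions of the whole array (1). It may depend on the variances. Our object is

$$V_n=\inf_{\hat\theta}\ \mathbf E\max_{i\le n}\mathcal R_i .$$

A linear filter $\hat\theta_{ik}=w_kY_{ik}$ has $\mathcal R_i=R_w(\theta_i)$, where

$$R_w(\theta)=\epsilon^2\sum_kw_k^2+\sum_k(1-w_k)^2\theta_k^2 .$$

Put $V_n^{\rm lin}=\inf_w\mathbf E\max_iR_w(\theta_i)$, and let $O_n$ be the value of $\mathbf E\max_i\mathcal R_i$ for the Wiener filter.

*Remark 1.* The conditioning matters. By Anderson's inequality, the Wiener filter minimizes the expected largest *realized loss* for every $n$. That criterion includes the bad luck of an unusual noise path. The conditional risk instead identifies curves that would be recovered poorly on average over repeated measurement.

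### 2.2. Near optimality of linear filters

**Theorem 1.** Consider model (1). For every $(\lambda_k)$, every $\epsilon>0$ and every $n\ge1$,

$$0\le V_n^{\rm lin}-V_n\le35\,\epsilon^2 .$$

Thus non-linear procedures can save at most the cost of estimating 35 co-ordinates, however many co-ordinates carry signal.

*Remark 2.* A term of order $\epsilon^2$ is needed. Take one co-ordinate and $\epsilon=1$, and choose $\lambda_1$ so that $\mathbf E\max_i\theta_i^2=1$. Then $V_n^{\rm lin}=1/2$, and $\max_i\theta_i^2\to1$ in $L^1$ as $n\to\infty$. The projection of $Y/2$ onto $[-1,1]$ has a continuous risk function, which is below $1/2$ on $[-1,1]$ and at most $(1+|\theta|)^2$ everywhere. Hence $\limsup V_n<1/2$.

### 2.3. The optimal risk and an explicit filter

Let $\kappa(t)=(t-1-\log t)/2$, and for $L\ge0$ define

$$\Psi(L)=\sup\Big\{\sum_k\frac{\epsilon^2\tau_k}{\tau_k+\epsilon^2}:\ \tau_k>0,\ \sum_k\kappa(\tau_k/\lambda_k)\le L\Big\}. \tag{2}$$

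This is the largest Bayes risk of a centred Gaussian product prior within Kullback–Leibler divergence $L$ of $\Pi$. The function $\Psi$ is non-decreasing and concave, and $\Psi(0)$ is the average risk of the Wiener filter.

For $s\ge0$, let $w_k(s)$ be the unique root in $(0,1)$ of

$$\frac{\epsilon^2}{\lambda_k}=\frac{1-w}{w}+2s(1-w)^2 . \tag{3}$$

The first term on the right, taken alone, gives Wiener's weights. The second, taken alone and with truncation at 0, gives Pinsker's. Put

$$K(s)=\sum_k\kappa[1+2sw_k(s)\{1-w_k(s)\}],$$

and let $Q_s$ be the centred Gaussian product law with variances $\epsilon^2w_k(s)/\{1-w_k(s)\}$. The next lemma is the sequence form of the saddle point of Fauß *et al.* (2018).

**Lemma 1.** The function $K$ is a continuous increasing bijection of $[0,\infty)$. Moreover $\Psi\{K(s)\}=\epsilon^2\sum_kw_k(s)$, and

$$\log\frac{\mathrm dQ_s}{\mathrm d\Pi}(\theta)=K(s)+s\epsilon^{-2}\big[R_{w(s)}(\theta)-\Psi\{K(s)\}\big]. \tag{4}$$

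**Theorem 2.** Consider model (1) with $n\ge3$, and choose $s$ so that $K(s)=\log n$. Then

$$\Psi(\log n-\log\log n-1)-35\epsilon^2\ \le\ V_n\ \le\ \mathbf E\max_{i\le n}R_{w(s)}(\theta_i)\ \le\ \Psi(\log n).$$

Let $n\to\infty$, with the variances and the noise level varying arbitrarily. By concavity, $V_n\sim\Psi(\log n)$ whenever $\Psi(\log n)/\epsilon^2\to\infty$. In the same way,

$$V_n-\Psi(0)\sim\Psi(\log n)-\Psi(0) \tag{5}$$

whenever the right-hand side divided by $\epsilon^2$ diverges.

### 2.4. Risk comparisons with the linear oracle

Now fix a sequence with

$$\lambda_k\sim ck^{-p},\qquad p=2\alpha+1>1, \tag{6}$$

fix $\sigma$, and let $d=(c/\epsilon^2)^{1/p}$ be the effective dimension. Let $w(x,s)$ be the root of equation (3) when its left-hand side is $x^p$. Define

$$\bar K(s)=\int_0^\infty\kappa[1+2sw(x,s)\{1-w(x,s)\}]\,\mathrm dx,\qquad A_p=\frac{\pi}{p\sin(\pi/p)},\qquad B_p=\frac{p^2-1}{6p^3}A_p .$$

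The average oracle risk is $\Psi(0)\sim A_p\epsilon^2d$.

**Theorem 3.** Consider model (1) with the decay assumption (6), and let $m,n\to\infty$.

(a) If $(\log n)/d\to0$, then
$$V_n-\Psi(0)\ \sim\ O_n-\Psi(0)\ \sim\ 2\epsilon^2(B_p\,d\log n)^{1/2}.$$

(b) If $(\log n)/d\to z\in(0,\infty)$, let $s_z$ be the unique solution of $\bar K(s)=z$. Then
$$\frac{V_n}{\epsilon^2d}\to\int_0^\infty w(x,s_z)\,\mathrm dx,\qquad \liminf\frac{O_n-V_n}{\epsilon^2d}\ge\int_0^\infty\{w(x,s_z)-w(x,0)\}^2\mathrm dx>0 .$$

(c) If $(\log n)/d\to\infty$, then
$$V_n\sim\epsilon^2\Big(\frac{pd}{p+2}\Big)^{p/(p+1)}\{2(p+1)\log n\}^{1/(p+1)},\qquad O_n\sim\tfrac12\epsilon^2\log n .$$

Consequently $O_n/V_n\to1$ if and only if $\log n=o(m^{1/(2\alpha+1)})$.

Part (a) includes the range of sample sizes in theorem 2 of Koudstaal and Yao (2018). It gives the exact expected size of their remainder, and shows that no procedure can reduce it. In part (c) the oracle loses an unbounded factor. The optimal risk there is Pinsker's minimax risk for the ellipsoid $\{\sum_k\theta_k^2/\lambda_k\le2\log n\}$, although almost surely no curve belongs to this ellipsoid.

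*Remark 3.* Samples need not be large for $\log n$ and $d$ to be comparable. One simulation design of Koudstaal and Yao has $\alpha=2/3$, $c=4/3$, $\sigma=1$, $m=50$ and $n=1000$. There $d$ is about 6.0 and $\log n$ is about 6.9.

### 2.5. The easiest parameter space that contains the sample

For a Borel set $\Theta\subset l_2$, let $\mathcal R(\Theta)$ be the minimax risk over $\Theta$ in a single sequence experiment. Koudstaal and Yao enclosed their sample in a hyperrectangle whose minimax risk exceeds the oracle risk by a factor of order $\{\log(mn)\}^{1/p}$. One can instead optimize over all sets of given Gaussian measure. This is a statistical counterpart of the probabilistic widths of Maiorov (1993).

**Theorem 4.** Let $0<\delta<1/6$ and $\Psi_\delta=\Psi[\log\{1/(6\delta)\}]$. For every $(\lambda_k)$ and $\epsilon$,

$$\Psi_\delta-2\epsilon\Psi_\delta^{1/2}-4\epsilon^2\ \le\ \inf_{\Pi(\Theta)\ge1-\delta}\mathcal R(\Theta)\ \le\ \Psi\{\log(1/\delta)\}.$$

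The upper bound is achieved by the ellipsoid $\{\theta:R_{w(s)}(\theta)\le\Psi(K(s))\}$ with $K(s)=\log(1/\delta)$.

A set that contains all $n$ curves with probability at least $1/2$ has $\Pi(\Theta)\ge1-1/n$. The ellipsoid with $\delta=1/(n\log n)$ contains them with probability tending to 1. So, when $n$ and $V_n/\epsilon^2$ diverge, the smallest minimax risk of a space containing the sample is asymptotic to $V_n$. In particular, the logarithmic factor above is due to the choice of a rectangle.

## 3. Stein estimation and connection to functional data

### 3.1. Ordering across curves and shrinking within curves

Let $(\lambda_k)$ be non-increasing and satisfy assumption (6). Suppose now that $\theta_i$ has the unknown covariance $C=U\,\mathrm{diag}(\lambda_k)\,U^{\rm T}$, where $U$ acts on the first $m$ co-ordinates only. For fixed $\gamma_1>0$ we consider two settings.

*Condition 1.* $U$ is a permutation and $n\ge m^{\gamma_1}$.

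*Condition 2.* $U$ is any orthogonal matrix and $n\ge m^{1+\gamma_1}$.

The first is the unknown ordering of Koudstaal and Yao. In the second, the leading eigenvectors are also unknown.

To recover curve $i$, form the $m\times m$ empirical second-moment matrix $\hat\Sigma$ of the first $m$ co-ordinates of the other $n-1$ observed sequences. Under condition 1, set its off-diagonal entries to 0. Let $e_1,\dots,e_m$ be its eigenvectors, in decreasing order of eigenvalue, and let $e_k$ be the $k$th co-ordinate vector for $k>m$.

Put $N=\lceil m\log n\rceil$, and cut $\{1,\dots,N\}$ into blocks $(k_{l-1},k_l]$, where

$$k_0=0,\qquad k_l=\min\{N,\ k_{l-1}+1+\lfloor k_{l-1}/\log N\rfloor\}.$$

In the basis $(e_k)$, estimate each block $B$ by

$$\hat\theta^{\rm S}_{i,B}=\Big\{1-\frac{(|B|-2)_+\,\epsilon^2}{\|Y_{i,B}\|^2}\Big\}_+Y_{i,B}, \tag{7}$$

and estimate the co-ordinates beyond $N$ by 0. For a known basis and ordering, this is the classical Stein rule with weakly geometric blocks (Cavalier and Tsybakov, 2002; Tsybakov, 2009).

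Let $M_j(\hat\theta)$ be the expected mean of the $j$ largest of $\mathcal R_1,\dots,\mathcal R_n$. Thus $M_1$ is the criterion of Section 2 and $M_n$ is the average risk.

**Theorem 5.** Assume condition 1 or 2, and let $m\to\infty$ with $n\le\exp(m^{\gamma_2})$ for any fixed $\gamma_2>0$. Then, uniformly in $U$ and in $1\le j\le n$,

$$M_j(\hat\theta^{\rm S})\ \sim\ \inf_{\hat\theta}M_j(\hat\theta)\ \sim\ \Psi\{\log(n/j)\}.$$

The infimum is over all procedures, including those that know $C$ and $j$.

The permitted range of $n$ covers all three regimes of theorem 3. To first order, protecting the worst curve therefore costs the average curve nothing.

### 3.2. Functional data

Suppose that $y_{il}=f_i(x_l)+\sigma z_{il}$ on any common grid $x_1,\dots,x_m$, where the $f_i$ are independent copies of a centred Gaussian process. Let the loss be the mean squared error on the grid. Rotation and division by $m^{1/2}$ give model (1) exactly, with $\lambda_k$ the non-zero eigenvalues of the matrix $m^{-1}\mathrm{cov}\{f(x_l),f(x_{l'})\}$. Theorems 1, 2 and 4 therefore apply without any smoothness assumption. The following examples refer to model (1).

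#### 3.2.1. Example 1: Brownian motion

Here $p=2$ and $d=1/(\pi\epsilon)$, so the average risk is asymptotic to $\epsilon/2$. If $\epsilon\log n\to0$, the worst curve costs an unavoidable additional amount asymptotic to $(\epsilon^3\log n/8)^{1/2}$. If $\epsilon\log n\to\infty$, then $V_n\sim\{3\epsilon^4\log n/(2\pi^2)\}^{1/3}$.

#### 3.2.2. Example 2: exponential decay

For smoother curves the oracle already fails at polynomial sample sizes. Take $\lambda_k=\mathrm e^{-k}$, $\sigma=1$ and $n=\lceil m^\gamma\rceil$. Then $\Psi(0)\sim(\log m)/m$, and projection onto the first $\lceil\log(m\log n)\rceil$ co-ordinates shows that $V_n\sim(\log m)/m$.

The variance term of the Wiener filter is also asymptotic to $(\log m)/m$. At the index nearest to $\log m$, its squared bias is at least $0.2/m$ times a $\chi^2_1$ variable. The expected maximum of $n$ such variables is asymptotic to $2\log n$, so $\liminf O_n/V_n\ge1+0.4\gamma$.

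## 4. Discussion

We have not optimized the constant 35, and the lower bounds are uninformative when only a few co-ordinates carry signal. Theorem 5 assumes a known noise level and polynomial decay, and its finite sample performance has not been examined. All results use Gaussianity of the curves. With heavier-tailed scores the worst curve may be distinguished by a few large co-ordinates, and we do not expect theorem 1 to persist.

## 5. Supplementary material: proofs

We rescale so that $\epsilon=1$, and write $b(t)=t/(1+t)$. Thus $b(\tau)=\min_w\{w^2+(1-w)^2\tau\}$. Two standard facts are used repeatedly. Marginals of log-concave functions are log-concave (Prékopa, 1973). For probability measures $P$ and $\Pi$,

$$\mathbf E_Pf\le\mathrm{KL}(P\|\Pi)+\log\mathbf E_\Pi\mathrm e^f. \tag{8}$$

### 5.1. The law of the selected curve

In this subsection and the next there are finitely many co-ordinates. Fix numbers $a_k>0$. Under $\Pi$, the variable $u_k=a_k\theta_k^2$ is gamma with shape $1/2$ and rate $\beta_k=1/(2a_k\lambda_k)$. Let $\beta=\min_k\beta_k$. Introduce independent auxiliary gamma variables $x$ and $y$, with rate $\beta$ and shapes 3 and 1 respectively. Put

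$$X=\sum_ku_k+x+y,$$

and let $F$ be its distribution function.

Among $n$ independent copies of $(\theta,x,y)$, select the one with the largest $X$. Its law $\mathbf P^*$ has density $nF(X)^{n-1}$ relative to the original law. The variable $y$ will provide log-concavity, and $x$ will allow integration by parts without differentiating $F^{n-1}$. Write

$$\bar u_k=\mathbf E^*u_k,\qquad \zeta=\mathbf E^*(2/x),\qquad \Delta=\zeta-2/x .$$

**Lemma 2.** Before selection, $X$ has a log-concave density. Let $S=\sum_kc_ku_k$ with $c_k>0$, and put $v=\sum_kc_k^2\bar u_k^2$. Then

(a) $\mathrm{var}^*(u_k)\le2\bar u_k^2$ and $\mathrm{var}^*(S)\le2v$;

(b) $\mathbf E^*\Delta^2\le\zeta^2$ and $\mathbf E^*(u_k\Delta)\le0$;

(c) $\mathbf E^*\{\Delta^2(\mathbf E^*S-S)_+^2\}\le12\zeta^2v/\mathrm e$.

*Proof.* Add to $y$ any independent gamma variables with rates at least $\beta$ and shapes that are multiples of $1/2$. Writing them as sums of squared normal variables shows that the total has density proportional to

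$$\mathrm e^{-\beta t}\int_{\|\xi\|^2\le t}\exp\Big\{-\sum_l(\beta_l'-\beta)\xi_l^2\Big\}\mathrm d\xi,\qquad \beta'_l\ge\beta .$$

This is log-concave in $t$, because $\{(t,\xi):\|\xi\|^2\le t\}$ is convex. In particular $X$ has a log-concave density, and $G=F^{n-1}$ is log-concave.

For $\mathbf t\ge0$, let $\mathbf P_{\mathbf t}$ be $\mathbf P^*$ tilted by $\exp(-\sum_kt_ku_k)$. Tilting only increases the rates $\beta_k$. Under $\mathbf P_{\mathbf t}$, any one or two of $x,u_1,u_2,\dots$ have a density proportional to their gamma densities times a function $\tilde H$ of their sum. Here $\tilde H(t)=\mathbf E\,G(t+W)$, where $W$ is the sum of the remaining variables, including $y$, under their independent gamma laws. By the first paragraph, $\tilde H$ is log-concave. This has two consequences under every $\mathbf P_{\mathbf t}$.

First, the conditional law of one variable given another decreases in likelihood ratio order. Hence increasing functions of two different variables have non-positive covariance. This is the reverse rule argument of Karlin and Rinott (1980).

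Second, let $g$ be a decaying exponential times $\tilde H$, and put $I_r=\int_0^\infty t^{r-1}g(t)\,\mathrm dt$. Under the density $t^rg(t)/I_{r+1}$, the increasing functions $t$ and $-g'/g$ have non-negative covariance. Integration by parts turns this into

$$I_rI_{r+2}\le(1+1/r)I_{r+1}^2,$$

a case of an inequality of Borell (1973). Taking $r=1/2$ and $r=1$ gives

$$\mathbf E_{\mathbf t}u_k^2\le3(\mathbf E_{\mathbf t}u_k)^2,\qquad \mathbf E_{\mathbf t}x^{-2}\le2(\mathbf E_{\mathbf t}x^{-1})^2 .$$

Parts (a) and (b) follow at $\mathbf t=0$.

For part (c), let $\Lambda(\mathbf t)=\log\mathbf E^*\exp(-\sum_kt_ku_k)$. Its mixed second derivatives are covariances, and so are non-positive on the orthant. Hence $\Lambda(\mathbf t)$ is at most the sum of its values at the projections of $\mathbf t$ onto the axes. Along axis $k$ its second derivative is at most $2(\mathbf E_{\mathbf t}u_k)^2\le2\bar u_k^2$. Therefore

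$$\mathbf E^*\exp\{t(\mathbf E^*S-S)\}\le\exp(t^2v),\qquad t\ge0 .$$

Along the ray $t_k=tc_k$, the derivative of $\mathbf E_{\mathbf t}x^{-2}$ is $-\mathrm{cov}_{\mathbf t}(x^{-2},S)\le0$. Since $\Delta^2\le\zeta^2+4x^{-2}$ and $\mathbf E^*(4x^{-2})\le2\zeta^2$, it follows that

$$\mathbf E^*[\Delta^2\exp\{t(\mathbf E^*S-S)\}]\le3\zeta^2\exp(t^2v).$$

Now use $h_+^2\le4t^{-2}\mathrm e^{th-2}$ with $t=v^{-1/2}$. ∎

### 5.2. The posterior mean is nearly linear

**Proposition 1.** Let $\theta$ be drawn from $\mathbf P^*$, and let $Y=\theta+z$ with independent standard normal noise. Put $\tau_k=\mathbf E^*\theta_k^2$. Then

$$\mathbf E^*\|\theta-\mathbf E^*(\theta\mid Y)\|^2\ge\sum_kb(\tau_k)-33 .$$

The proof integrates by parts against a weight, as in the Bayesian information inequalities of Bobrovsky *et al.* (1987) and Gill and Levit (1995). We use directions along which $X$ is constant.

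*Proof.* Define

$$\mu_k=\frac1{2(\beta_k-\beta+\zeta)},\qquad \omega_k=\frac{\mu_k}{a_k+\mu_k},\qquad c_k=a_k\omega_k,$$

so that $c_k\le\mu_k\le1/(2\zeta)$. Let $\psi_k=\mathbf E^*(\theta_k\mid Y)-\omega_kY_k$. The filter $\omega$ has average risk at least $\sum_kb(\tau_k)$. By orthogonality, it suffices to prove that $\mathbf E^*\|\psi\|^2\le33$.

*Step 1: an identity.* The density of $(\theta,x,Y)$ is proportional to

$$x^2\exp\Big(-\beta x-\sum_k\beta_ku_k-\tfrac12\|Y-\theta\|^2\Big)H\Big(x+\sum_ku_k\Big),\qquad H(t)=\int_0^\infty\mathrm e^{-\beta y}G(t+y)\,\mathrm dy .$$

Both $H$ and $H'=\beta H-G$ are bounded, and the density vanishes at $x=0$. The vector field $\partial_{\theta_k}-2a_k\theta_k\partial_x$ is divergence free and annihilates the factor $H$. Thus, for locally Lipschitz $f(\theta)$ which together with its gradient has polynomial growth,

$$\mathbf E^*\big\{\partial_kf+f\cdot(z_k-a_k\theta_k/\mu_k+2a_k\theta_k\Delta)\ \big|\ Y\big\}=0. \tag{9}$$

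Taking $f=1$ gives

$$\psi_k=2c_k\,\mathbf E^*(\theta_k\Delta\mid Y). \tag{10}$$

Taking $f=\theta_k$ and averaging over $Y$ gives

$$\bar u_k/\mu_k-1=2\mathbf E^*(u_k\Delta). \tag{11}$$

Since $\mathbf E^*\Delta=0$, lemma 2 and the Cauchy–Schwarz inequality place the right-hand side in $[-2\sqrt2\,\zeta\bar u_k,\,0]$. As $2\zeta\le1/\mu_k$, we obtain

$$\bar u_k\le\mu_k\le(1+\sqrt2)\bar u_k. \tag{12}$$

*Step 2: removing most of $\Delta$.* Put $S=\sum_kc_ku_k$, $\nu=\mathbf E^*S$ and $\bar S=\max(S,\nu)$. Also put

$$T=\sum_jc_j(u_j/\mu_j-1),\qquad \chi=2\cdot\mathbf 1\{S>\nu\}\sum_jc_j^2u_j/S .$$

Apply identity (9) in direction $j$ to $f=c_j\theta_j\theta_k/\bar S$, and sum over $j$. Since $\sum_jc_j\theta_j\partial_j\bar S=\chi\bar S$ almost everywhere, the result is

$$\mathbf E^*\Big[\frac{\theta_k}{\bar S}\Big\{2S\Delta-T+c_k-\chi+\sum_jc_j\theta_jz_j\Big\}\ \Big|\ Y\Big]=0 .$$

Combining this with equation (10) and $\bar S=S+(\nu-S)_+$ yields

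$$\psi_k=\mathbf E^*\Big[\frac{c_k\theta_k}{\bar S}\Big\{2\Delta(\nu-S)_++T+(\chi-c_k)-\sum_jc_j\theta_jz_j\Big\}\ \Big|\ Y\Big]. \tag{13}$$

*Step 3: four bounds.* By Jensen's inequality we may drop the conditioning in equation (13). We bound the mean squared norm of each of the four resulting vectors, using

$$c_k^2\theta_k^2\le c_ku_k,\qquad \frac S{\bar S^2}\le\frac1\nu,\qquad v=\sum_kc_k^2\bar u_k^2\le\frac\nu{4\zeta^2}.$$

The first is at most $(4/\nu)(12\zeta^2v/\mathrm e)\le12/\mathrm e$, by lemma 2(c).

The second is at most $\mathbf E^*T^2/\nu$. Lemma 2(a) and inequality (12) give $\mathrm{var}^*(T)\le2\sum_kc_k^2\bar u_k^2/\mu_k^2\le2\nu$. Equation (11) gives $\mathbf E^*T=2\,\mathrm{cov}^*(S,\Delta)$, whose square is at most $8v\zeta^2\le2\nu$. So the second is at most 4.

For the third, expansion shows that $\sum_kc_ku_k(\chi-c_k)^2=\sum_kc_k^3u_k$, whether or not $S>\nu$. The contribution is therefore at most $\max_kc_k^2/\nu$. By inequality (12), $c_k^2\le c_k\mu_k\le(1+\sqrt2)\nu$. So the third is at most $1+\sqrt2$.

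The fourth equals $\mathbf E^*\{(\sum_kc_k^2\theta_k^2)^2/\bar S^2\}\le1$. This vector is orthogonal to the other three, because $z$ is centred and independent of $(\theta,x)$. Altogether,

$$\mathbf E^*\|\psi\|^2\le1+\big\{(12/\mathrm e)^{1/2}+2+(1+\sqrt2)^{1/2}\big\}^2<33 .\qquad∎$$

### 5.3. Proof of theorem 1

Apply the selection of Section 5.1 to the first $r$ co-ordinates, and let $I$ be the selected index.

For any procedure, $\mathcal R_i=\rho_i(\theta_i)$, where $\rho_i$ is the risk function of a randomized estimator in a single sequence experiment. This is because the other curves are independent of curve $i$. Hence

$$\mathbf E\max_i\mathcal R_i\ge\sum_i\mathbf E[\rho_i(\theta_i)\mathbf 1\{I=i\}]=\frac1n\sum_i\mathbf E^*\rho_i(\theta).$$

Under $\mathbf P^*$, the co-ordinates beyond $r$ remain independent of the first $r$, so they do not help to estimate them. Proposition 1 therefore gives, for every choice of $a$,

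$$V_n\ge\sum_{k\le r}b\{\tau_k(a)\}-33,\qquad \tau_k(a)=\mathbf E\,\theta_{Ik}^2\le n\lambda_k. \tag{14}$$

Realize $x_i+y_i$ as $\max_k(a_k\lambda_k)$ times a $\chi_8^2$ variable. At any given $a$, the index $I$ is almost surely locally constant. So $\tau(a)$ is continuous, by dominated convergence. Brouwer's theorem on $\prod_{k\le r}[(1+n\lambda_k)^{-2},1]$ now provides $a$ with

$$a_k=\{1+\tau_k(a)\}^{-2}\quad\text{for all }k\le r .$$

Fix this $a$ and put $w_k=b(\tau_k)$. Then $a_k=(1-w_k)^2$ and $\bar u_k=w_k(1-w_k)\le1/4$.

Choose $k$ with $\beta_k=\beta$. Before selection, $x+y$ is a sum of eight independent copies of $u_k$. Selection treats these nine variables symmetrically, so $\mathbf E^*(x+y)=8\bar u_k\le2$. By inequality (14),

$$\sum_{k\le r}w_k^2+\mathbf E\max_iX_i=\sum_{k\le r}w_k+\mathbf E^*(x+y)\le V_n+35. \tag{15}$$

Set $w_k=0$ for $k>r$. Since $X_i\ge\sum_{k\le r}(1-w_k)^2\theta_{ik}^2$, we obtain $V_n^{\rm lin}\le V_n+35+n\sum_{k>r}\lambda_k$. Let $r$ increase to the number of co-ordinates. ∎

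### 5.4. Proofs of lemma 1 and theorem 2

*Proof of lemma 1.* Put $\tau_k=w_k/(1-w_k)$. Equation (3) says that

$$\lambda_k^{-1}-\tau_k^{-1}=2s(1-w_k)^2,\qquad\text{so}\qquad \tau_k/\lambda_k=1+2sw_k(1-w_k). \tag{16}$$

Thus $w_k\le\min\{1,(1+s)\lambda_k\}$, and the $k$th term of $K(s)$ is at most $sw_k$. Each $\tau_k$ increases continuously and strictly from $\lambda_k$ to $\infty$ as $s$ grows. This proves the assertion on $K$.

Since $\sum_k(\tau_k/\lambda_k-1)<\infty$, the laws $Q_s$ and $\Pi$ are equivalent. By equation (16), their log-likelihood ratio is

$$K(s)+s\sum_k(1-w_k)^2(\theta_k^2-\tau_k)=K(s)+s\Big\{R_w(\theta)-\sum_kw_k\Big\}.$$

Let $s>0$, and let $P$ be a Gaussian law whose variances $\tau_k'$ are feasible in definition (2) at $L=K(s)$. Inequality (8), applied to this log-likelihood ratio, gives $\sum_kb(\tau_k')\le\mathbf E_PR_w\le\sum_kw_k$. Equality holds at $\tau'=\tau$. The case $s=0$ is immediate. ∎

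*Proof of theorem 2.* By identity (4), $\mathbf E\exp[s\{R_{w(s)}(\theta_i)-\Psi(\log n)\}]=1/n$. Bounding the maximum of these exponentials by their sum, and applying Jensen's inequality, gives the upper bound.

For the lower bound, take $w$ and $X$ from inequality (15). Put $\ell=\log n>1$, $L'=\ell-\log\ell-1$ and $t_0=F^{-1}(1-1/n)$. Concavity of $\log F$ gives

$$\log F(\mathbf E\max_iX_i)\ge\mathbf E\log F(\max_iX_i)=-1/n,$$

so $t_0\le\mathbf E\max_iX_i$.

Since $1-F$ is also log-concave, there is $\eta>0$ such that $1-F(t)\le\exp\{-\ell-\eta(t-t_0)\}$ for all $t$. So $\ell+\eta(X-t_0)$ is stochastically dominated by a standard exponential variable. With $h=1-1/\ell$, it follows that

$$\log\mathbf E\exp\{h\eta(X-t_0)\}\le-h\ell-\log(1-h)=-L' .$$

The same bound holds with $X$ replaced by the smaller variable $q(\theta)=\sum_{k\le r}(1-w_k)^2\theta_k^2$. By inequality (8), $\mathbf E_Pq\le t_0$ whenever $\mathrm{KL}(P\|\Pi)\le L'$. For any $\tau'$ that is feasible at $L'$, inequality (15) then gives

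$$\sum_{k\le r}b(\tau_k')\le\sum_{k\le r}w_k^2+t_0\le V_n+35 .$$

Take the supremum over $r$ and $\tau'$. ∎

### 5.5. Proof of theorem 3

After rescaling, $\lambda_k\sim(d/k)^p$ as $k\to\infty$. Moreover $w_k(s)\le\min\{1,C_0(1+s)(d/k)^p\}$ for a constant $C_0$. This bound justifies dominated convergence in all the Riemann sums below.

For fixed $s$ we have $K(s)/d\to\bar K(s)$. As in lemma 1, $\bar K$ is a continuous increasing bijection of $[0,\infty)$. Take any sequence $L\ge0$ and solve $K(s)=L$. By monotonicity, $s$ tends to $0$, $s_z$ or $\infty$ according as $L/d$ tends to $0$, $z$ or $\infty$.

*The value of $\Psi(L)$.* Let $g_k=\lambda_k/(1+\lambda_k)^2$. Then

$$d^{-1}\sum_kg_k^2\to\int_0^\infty\frac{x^{2p}}{(1+x^p)^4}\,\mathrm dx=B_p .$$

Suppose that $s\to0$. Since $\kappa(1+t)\sim t^2/4$ at 0, we have $L\sim s^2B_pd$. Equation (3) also gives

$$w_k(s)-w_k(0)=2s\,w_k(0)w_k(s)\{1-w_k(s)\}^2 .$$

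Summing, $\Psi(L)-\Psi(0)\sim2sB_pd\sim2(B_pdL)^{1/2}$.

If $s\to s_z$, then $\Psi(L)/d\to\int_0^\infty w(x,s_z)\,\mathrm dx$.

If $s\to\infty$, put $d_s=d(2s)^{1/p}$. Dividing equation (3) by $2s$ shows that $w_k\to(1-x^{p/2})_+$ when $k/d_s\to x>0$. The $k$th term of $K(s)/s$ is at most $w_k$, and differs from $w_k(1-w_k)$ by at most $\log(1+s)/(2s)$. Hence

$$\Psi(L)\sim\frac{p\,d_s}{p+2},\qquad L\sim\frac{p\,s\,d_s}{(p+1)(p+2)} .$$

Eliminating $s$ gives the expression in part (c). All the assertions about $V_n$ now follow from theorem 2 and relation (5), with $L=\log n$.

*The oracle.* Its conditional risk is $\Psi(0)+\sum_kg_k(\xi_k^2-1)$, where the $\xi_k$ are independent standard normal variables and $g_k\le1/4$. For $0<t<2$, the log-moment-generating function of this sum is at most $t^2\sum_kg_k^2/(1-t/2)$. Jensen's inequality and optimization over $t$ give

$$O_n\le\Psi(0)+2\Big(L\sum_kg_k^2\Big)^{1/2}+L/2 .$$

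Together with $O_n\ge V_n$, this proves part (a), and it gives the upper bound in part (c). The oracle's conditional risk is also at least $g_k\xi_k^2$, and $g_k\to1/4$ for $k=\lceil d\rceil$. This gives the lower bound in part (c).

For part (b), fix $0<s<s_z$. Under $Q_s$ the mean of $R_{w(0)}$ is at least

$$\Gamma=\sum_k\big[w_k(s)+\{w_k(s)-w_k(0)\}^2\big].$$

By equation (16), both $R_{w(0)}$ and $\log(\mathrm dQ_s/\mathrm d\Pi)$ have variance $O(d)$ under $Q_s$. So the set on which

$$R_{w(0)}\ge\Gamma-d^{2/3}\qquad\text{and}\qquad\log(\mathrm dQ_s/\mathrm d\Pi)\le K(s)+d^{2/3}$$

eventually has $Q_s$-probability at least $1/2$. Its $\Pi$-probability is then at least $\frac12\exp\{-K(s)-d^{2/3}\}$. Since $\bar K(s)<z$, this is of larger order than $1/n$, and some curve falls in the set with probability tending to 1. Therefore $\liminf O_n/d\ge\lim\Gamma/d$. Let $s\uparrow s_z$.

The final equivalence follows by passing to subsequences. ∎

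### 5.6. Proof of theorem 4

Identity (4) and Markov's inequality show that the stated ellipsoid has $\Pi$-probability at least $1-\delta$. On it, the filter $w(s)$ has risk at most $\Psi\{\log(1/\delta)\}$.

For the lower bound, choose $s$ with $K(s)=\log\{1/(6\delta)\}$, and write $Q=Q_s$ and $w=w(s)$. Under $Q$, the variable $R_w$ has mean $\Psi_\delta$ and variance $2\sum_kw_k^2(1-w_k)^2\le\Psi_\delta/2$. Its distribution function is continuous. It is also log-concave, by Prékopa's theorem and passage to the limit in the dimension. Jensen's inequality for its logarithm gives $Q(R_w\le\Psi_\delta)\ge1/\mathrm e$.

On that event, $\mathrm dQ/\mathrm d\Pi\le1/(6\delta)$. Thus $\Pi(\Theta)\ge1-\delta$ implies that $Q(\Theta)\ge1/\mathrm e-1/6>1/5$.

Let $P=Q(\cdot\mid\Theta)$. The Cauchy–Schwarz inequality gives $\mathbf E_PR_w\ge\Psi_\delta-(5\Psi_\delta/2)^{1/2}$. The posterior under $Q$ is Gaussian with mean $wY$ and variances at most 1. The posterior under $P$ is that law conditioned on $\Theta$. Applying inequality (8) to these posteriors, with $f$ linear, gives

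$$\|\mathbf E_P(\theta\mid Y)-wY\|^2\le2\log\{1/Q(\Theta\mid Y)\}.$$

Since $\mathbf E_P\{1/Q(\Theta\mid Y)\}\le1/Q(\Theta)$, the right-hand side has mean at most $2\log5<4$. So the Bayes risk of $P$, and hence $\mathcal R(\Theta)$, is at least $\Psi_\delta-2\Psi_\delta^{1/2}-4$. ∎

### 5.7. Proof of theorem 5

It suffices to treat arbitrary sequences $j=j(m)$ and $U=U(m)$. Put

$$L=\log(n/j),\qquad D=\max\{d,(d^pL)^{1/(p+1)}\}.$$

Section 5.5 shows that $\Psi(L)$ is of exact order $D$. Also $(d/D)^p=\min(1,D/L)$ and $D=o(N)$.

*Lower bound.* Form $j$ disjoint groups of $\lfloor n/j\rfloor$ curves. The sum of the $j$ largest risks is at least the sum of the group maxima. For each group, the remaining curves act as randomization. So $M_j\ge V_{\lfloor n/j\rfloor}$ for every procedure.

If $n/j\to\infty$, this bound is asymptotic to $\Psi(L)$ by theorem 2. If $n/j$ is bounded, it is at least $\Psi(0)\sim\Psi(L)$. The general case follows by subsequences.

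*Reduction of the upper bound.* For estimator (7), $\mathcal R_i=\rho(\theta_i)$ with $\rho(\theta)=\mathbf E\,\rho(\theta,\hat\Sigma)$. Here $\rho(\theta,\hat\Sigma)$ is the risk when the basis is held fixed.

Let $P$ be the law of a curve chosen uniformly from the $j$ with the largest $\rho(\theta_i)$. Then $\mathrm dP/\mathrm d\Pi\le n/j$, so $\mathrm{KL}(P\|\Pi)\le L$. By Fubini's theorem,

$$M_j(\hat\theta^{\rm S})=\mathbf E\int\rho(\theta,\hat\Sigma)\,P(\mathrm d\theta).$$

Let $\Sigma=\mathbf E\hat\Sigma$ and $\delta=(\log n)^{-2}$. Let $\mathcal E$ be the event $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$. Under condition 1, chi-squared tail bounds give $\mathbf P(\mathcal E^{\rm c})\le2m\exp\{-(n-1)\delta^2/8\}$. Under condition 2, the same bounds on a $1/4$-net of the sphere give $2\cdot9^m\exp\{-(n-1)\delta^2/32\}$. In both cases $N\,\mathbf P(\mathcal E^{\rm c})\to0$.

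Fix a realization of $\hat\Sigma$ in $\mathcal E$. Monotonicity of eigenvalues gives

$$C\preceq\sum_k\lambda_k^+e_ke_k^{\rm T},\qquad \lambda_k^+=\lambda_k+3\delta(1+\lambda_k).$$

Put $\tau_k=\mathbf E_P\langle\theta,e_k\rangle^2$. Let $\kappa_+(t)=\kappa\{\max(t,1)\}$, which is convex and non-decreasing. Apply inequality (8) to

$$f=\tfrac12\sum_{k\le N}(1/\lambda_k^+-1/\tau_k)_+\langle\theta,e_k\rangle^2 .$$

Since $\mathrm e^f$ is convex, its Gaussian mean increases with the covariance. Replacing $C$ by its upper bound yields

$$\sum_{k\le N}\kappa_+(\tau_k/\lambda_k^+)\le L. \tag{17}$$

In dimension $r$ and at mean $\mu$, rule (7) has risk at most $\min\{r,\,2+r\,b(\|\mu\|^2/r)\}$. This is the James–Stein oracle inequality (Johnstone, 2015, chapter 2), and is trivial for $r\le2$. By concavity, block $B$ contributes at most $2+|B|\,b(\bar\tau_B)$ to $\int\rho(\theta,\hat\Sigma)P(\mathrm d\theta)$, where $\bar\tau_B$ is the block average of the $\tau_k$. There are $O(\log^2N)=o(D)$ blocks, so the terms 2 are negligible. Fix $A>1$ and divide the co-ordinates into three ranges.

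*Leading blocks.* Blocks whose first index is at most $D/A$ contain at most $2D/A$ indices. They contribute at most $2D/A$.

*Middle blocks.* Consider blocks whose first index lies in $(D/A,AD]$. On them, $\lambda_k$ is at least a positive constant, depending on $A$, times $1/\log n$. The choice of $\delta$ and assumption (6) therefore give a deterministic $\varrho\downarrow1$ such that $\lambda_{k'}^+\le\varrho\lambda_k$ whenever $k$ and $k'$ lie in the same middle block. By Jensen's inequality and inequality (17),

$$\sum_B\sum_{k\in B}\kappa_+\{\bar\tau_B/(\varrho\lambda_k)\}\le L .$$

So the variances equal to $\max(\lambda_k,\bar\tau_B/\varrho)$ on these blocks, and to $\lambda_k$ elsewhere, are feasible in definition (2). Since $b(t)\le\varrho\,b(t/\varrho)$, the middle blocks contribute at most $\varrho\,\Psi(L)$.

*Remaining co-ordinates.* These, including the co-ordinates beyond $N$, contribute at most $\sum_{k>AD}\tau_k$. Let $\eta=\lambda^+_{\lceil AD\rceil}$, which is eventually at most $2\{d/(AD)\}^p$. The compression of $C$ to the span of $\{e_k:k>AD\}$ has $l$th eigenvalue at most $\min(\eta,\lambda_l)$.

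Apply inequality (8) to $f=\sum_{k>AD}\langle\theta,e_k\rangle^2/(4\eta)$, and use $-\log(1-t)\le2t$ for $0\le t\le1/2$. This gives

$$\sum_{k>AD}\tau_k\le4\eta L+2\sum_l\min(\eta,\lambda_l)\le C_1A^{1-p}D, \tag{18}$$

where $C_1$ does not depend on $A$.

Outside $\mathcal E$ we have $\rho(\theta,\hat\Sigma)\le N+\sum_{k>N}\theta_k^2$. The $P$-mean of the last sum does not depend on $\hat\Sigma$, so it obeys bound (18). Collecting the terms,

$$M_j(\hat\theta^{\rm S})\le\Psi(L)+\{2/A+C_1A^{1-p}+o(1)\}D .$$

Divide by $\Psi(L)$, let $m\to\infty$, and then let $A\to\infty$. ∎
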